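# The Price of Determinism in Multi-Task Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy shared by several reinforcement learning tasks may have to be stochastic in order to be optimal. We determine how much is lost by requiring it to be deterministic. For $N$ tasks with nonnegative rewards, deterministic dynamics and discount factor $\gamma$, the worst-case ratio between the best stochastic and the best deterministic value lies between $0.88N^\gamma$ and $N^\gamma$. A simple rounding algorithm achieves the upper bound to any accuracy. If arbitrarily little transition noise is allowed, the worst-case ratio is exactly $N$ for every $\gamma$. Finally, we find the best guarantee that does not depend on the number of tasks, up to an absolute constant. It is governed by a power law whose exponent $c$ solves $c^c/(c-1)^{c-1}=1/(1-\gamma)$.

## 1 INTRODUCTION

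In reinforcement learning (RL), a single discounted Markov decision process (MDP) always has a deterministic optimal policy (Puterman, 1994). This fact underlies Q-learning, and it allows a learned policy to be deployed without randomness.

Multi-task reinforcement learning (MTRL) asks for one stationary policy that maximizes the total value of $N$ environments. Zeng et al. (2021) observed that deterministic policies no longer suffice here. In their two-task GridWorld, a stochastic policy earns $2/(2-\gamma^2)$ times as much as any deterministic one, which is part of their motivation for a policy gradient method.

That example shows that a gap exists. We ask how large it can be: *how much of the multi-task optimum can a deterministic policy always retain?* The answer limits every method that outputs a deterministic stationary policy, however much data or computation it uses.

**Main Contributions**

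- For deterministic dynamics, we show that the worst-case ratio is $N^\gamma$ to within 12%, for all $N$ and $\gamma$. The lower bound needs only two actions.
- We give a rounding algorithm that matches this ratio. Its analysis rests on a new inequality between three values of a single MDP.
- We show that any amount of transition noise raises the worst-case ratio to exactly $N$.
- For arbitrarily many tasks, we determine the worst deterministic value as a function of the stochastic value, up to an absolute constant.

### 1.1 Related Works

The advantage of stochastic memoryless policies under partial observability was shown by Singh et al. (1994). Montúfar et al. (2015) and Müller and Montúfar (2022) bound the number of actions that such policies must mix. Our concern is the value gained by mixing.

Buchholz and Scheftelowitsch (2019) and Steimle et al. (2021) study algorithms and complexity for a policy shared by several MDPs. In federated RL, Jin et al. (2022) and Labbi et al. (2026) give guarantees whose error grows with the heterogeneity of the environments. The latter also show that the optimal common policy can be stochastic. Benyamine et al. (2026) show that a stationary policy optimal from every initial distribution need not exist.

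The closest works are Zeng et al. (2021) and Ghosh et al. (2021). Ghosh et al. show that policies optimal for individual MDPs can do arbitrarily badly on a mixture. They also study a guessing task in which a wrong action leaves the state unchanged, and our examples build on this mechanism. To our knowledge, earlier work does not determine the worst-case ratio, or improve for deterministic dynamics on the elementary bound $N$ recalled below.

Our proofs use two classical tools: the martingales of Azéma and Yor (1979), and loop erasure (Lawler, 1980).

## 2 DETERMINISTIC POLICIES IN MULTI-TASK RL

### 2.1 Problem Formulation

We use the model of Zeng et al. (2021). Task $i\in[N]$ is a finite MDP $(\mathcal S_i,\mathcal A,\mathcal P_i,\mathcal R_i,\gamma)$ with rewards $\mathcal R_i(s,a)\in[0,1]$, discount factor $\gamma\in(0,1)$ and initial distribution $\rho_i$. The state spaces may overlap in any way. Throughout,
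$$\delta=1-\gamma,\qquad H=1/\delta .$$

All policies are stationary and are defined on $\mathcal S=\bigcup_i\mathcal S_i$. The local and total values of a policy $\pi$ are
$$V_i^\pi=\mathbb E\Big[\sum_{t\ge0}\gamma^t\mathcal R_i(s_t,a_t)\ \Big|\ s_0\sim\rho_i\Big],\qquad V(\pi)=\sum_{i=1}^N V_i^\pi .$$
Let $V^{\rm rand}$ be the maximum of $V$ over all policies, and $V^{\rm det}$ its maximum over deterministic policies. Each local optimum $V_i^*=\max_\pi V_i^\pi$ is attained by a deterministic policy. Since rewards are nonnegative,
$$V^{\rm rand}\le\sum_iV_i^*\le N\,V^{\rm det}.\tag{1}$$

A task is *noiseless* if every state-action pair has a single successor. Its initial distribution may still be random. The *price of determinism* $\Lambda(N,\gamma)$ is the supremum of $V^{\rm rand}/V^{\rm det}$ over all $N$-task problems with $V^{\rm det}>0$. We write $\Lambda_0(N,\gamma)$ for the supremum over problems whose tasks are all noiseless.

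### 2.2 Two Ways in Which Randomization Helps

In all our examples, the tasks have the same states, rewards and initial distribution, and differ only in their dynamics. The computations for the following two are in Appendix A.

**Retrying a blocked action.** The states are the nonempty sets $T\subseteq[N]$, and the initial state is $[N]$. Singletons are absorbing and pay reward $1$ per step. All other states pay $0$. In task $i$, at a state with $|T|\ge2$, an action $a\in T\setminus\{i\}$ moves to $T\setminus\{a\}$. Every other action in $[N]$ leaves the state unchanged.

A deterministic policy blocks one more task forever with each removal, so at most one task is rewarded. Under the policy that is uniform on $T$, a blocked task is only delayed. The ratio of the two values is
$$\prod_{m=2}^N\frac{m}{m-\gamma}.\tag{2}$$

**Signaling the task.** Suppose that an action occasionally fails in task $i$ and leaves the state unchanged. A deterministic policy repeats it until it succeeds, whereas a stochastic policy may switch to another action. Under a stochastic policy, that action is therefore completed slightly less often in task $i$. Over a long trajectory this bias identifies the task, and each task can be led to its own rewarding states. The resulting ratio approaches $N$.

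## 3 RANDOMIZED POLICY ROUNDING

Given a policy $\pi$, draw one action $\tau(s)\sim\pi(\cdot|s)$ independently for each state, and use it at every visit. We write $\tau\sim\pi$ for this random deterministic policy and set
$$U_i^\pi=\mathbb E_{\tau\sim\pi}\big[V_i^\tau\big].$$
If no state can be revisited, $\tau$ and $\pi$ generate trajectories with the same law. In general $U_i^\pi$ can be far below $V_i^\pi$, because $\tau$ may be trapped in a cycle that $\pi$ leaves. Algorithm 1 therefore also tries the locally optimal policies.

> **Algorithm 1: Multi-Task Policy Rounding**
>
> **Input:** a policy $\pi$ and a sample size $K$.
>
> 1. Each agent $i$ computes a deterministic optimal policy $\sigma_i$ for its own task, extends it arbitrarily to $\mathcal S$, and shares it.
> 2. The agents draw independent $\tau_1,\dots,\tau_K\sim\pi$ from a common seed.
> 3. Each agent evaluates the $N+K$ candidates in its own environment.
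>
> **Output:** the candidate $\hat\sigma$ with the largest total value.

The input can be any policy, such as one learned by decentralized policy gradient. We assume that the evaluations are exact.

## 4 PERFORMANCE ANALYSIS

Our first main result covers noiseless tasks, such as standard GridWorlds.

**Theorem 1.** *For all $N\ge1$ and $\gamma\in(0,1)$,*
$$0.88\,N^\gamma<\prod_{m=2}^N\frac{m}{m-\gamma}\le\Lambda_0(N,\gamma)\le N^\gamma .$$
*The lower bound holds even if $|\mathcal A|=2$. Moreover, let the tasks be noiseless, let $\epsilon,\beta\in(0,1)$, and let $K\ge(N/\epsilon)\ln(1/\beta)$. Then, with probability at least $1-\beta$, Algorithm 1 returns a policy with*
$$V(\hat\sigma)\ge(1-\epsilon)N^{-\gamma}\,V(\pi).$$

The proofs are in Appendix B. The upper bound does not depend on the numbers of states and actions. The exponent is already tight on small problems: for each $\epsilon>0$ and infinitely many $N$, two actions and $O_{\gamma,\epsilon}(\log N)$ states give a ratio of at least $N^{\gamma-\epsilon}$ (Appendix A.1).

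The key step is that every noiseless task satisfies
$$V_i^\pi\le(V_i^*)^{\gamma}\,(U_i^\pi)^{1-\gamma}.\tag{3}$$
Informally, $\pi$ can beat its rounding only by escaping from cycles, and each escape takes at least one discounted step. If rounding loses a lot, then $\pi$ must also be far from the local optimum, and the candidates $\sigma_i$ compensate.

**Remark 1.** Since $U_i^\pi\le V_i^*$, the right side of (3) increases with the exponent $\gamma$. The upper bound in Theorem 1 therefore also holds for task-dependent discount factors, with $\gamma=\max_i\gamma_i$.

### 4.1 The Effect of Noise

Call a task *$\xi$-noisy* if every state-action pair has a successor of probability at least $1-\xi$. One might expect Theorem 1 to hold approximately for small $\xi$. It does not.

**Theorem 2.** *For all $N\ge1$ and $\gamma\in(0,1)$, we have $\Lambda(N,\gamma)=N$. For every $\xi\in(0,1)$, the supremum is unchanged if it is restricted to $\xi$-noisy tasks with two actions.*

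Thus heavy discounting protects deterministic policies in noiseless environments, but gives no improvement on (1) once noise is allowed.

### 4.2 Arbitrarily Many Tasks

The bounds above become vacuous as $N$ grows, and the values in their extremal examples are small. We now ask what is guaranteed if some stochastic policy earns a fraction $v\in(0,1]$ of the maximum reward. Define
$$\Phi_\gamma(v)=\inf\big\{V^{\rm det}/N:\ V^{\rm rand}/N\ge vH\big\}.$$
The infimum is over all finite problems, with any dynamics and any numbers of tasks, states and actions. Let $c=c(\gamma)>1$ be the unique solution of
$$\frac{c^{\,c}}{(c-1)^{c-1}}=H.\tag{4}$$
It satisfies $H/e\le c\le1+H/e$.

**Theorem 3.** *For all $\gamma\in(0,1)$ and $v\in(0,1]$,*
$$\frac17\,\Psi\le\Phi_\gamma(v)\le300\,\Psi,\qquad\text{where }\ \Psi=\min\Big\{H,\ \ln\frac1{1-v^{c}}\Big\}.$$
*Moreover, $\Phi_\gamma(v)\ge v^c$. Both lower bounds are achieved in expectation by $\tau\sim\pi$, for any $\pi$ with $V(\pi)/N\ge vH$.*

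When $v^c\le1/2$, the theorem says that $\Phi_\gamma(v)=\Theta(v^c)$. For example, suppose a stochastic policy earns $H/2$ per task. Then some deterministic policy earns at least $2^{-1-H/e}$ per task, and this is tight up to a constant factor.

Even nearly perfect stochastic policies guarantee little. Appendix B.3 gives problems with
$$V^{\rm rand}/N\ge H-12\qquad\text{and}\qquad V^{\rm det}/N\le10.$$
Noise is essential for this. For noiseless tasks, (3) and Jensen's inequality give $V^{\rm det}/N\ge Hv^H$, which is of order $H$ when $v=1-12/H$ and $H$ is large.

## 5 NUMERICAL ILLUSTRATION

Table 1 evaluates the bounds of Theorems 1 and 2. The entries are rounded values of the formulas, and no simulation is involved.

*Table 1: The price of determinism.*

| $N$ | Noiseless, $\gamma=0.5$ | Noiseless, $\gamma=0.9$ | Noisy, any $\gamma$ |
|---|---|---|---|
| 2 | 1.33 to 1.41 | 1.82 to 1.87 | 2 |
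| 4 | 1.83 to 2.00 | 3.35 to 3.48 | 4 |
| 10 | 2.84 to 3.16 | 7.59 to 7.94 | 10 |
| 100 | 8.87 to 10.00 | 60.1 to 63.1 | 100 |

## 6 CONCLUSION

Requiring a common policy to be deterministic costs a factor $\Theta(N^\gamma)$ in the worst case for noiseless tasks, and a factor $N$ in general. For arbitrarily many tasks, the loss follows a power law with exponent $c(\gamma)$. We have not determined the exact value of $\Lambda_0$ within its 12% window, and we have not optimized the constants in Theorem 3.

---

# Supplementary Materials

## A Computation Details of the Examples

The *weight* of a passage from one state to another is the expectation of $\gamma^{\text{duration}}$, counted as zero if the passage does not occur. By the Markov property, the weights of consecutive passages multiply.

### A.1 Retrying a Blocked Action

A deterministic policy specifies one decreasing chain of sets. Every task follows this chain until it stalls forever. The state of task $i$ always contains $i$, so at most one task reaches a singleton. Hence $V^{\rm det}=\gamma^{N-1}H$.

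Under the policy that is uniform on $T$, each task passes from size $m$ to size $m-1$ with weight
$$\frac{\gamma(m-1)/m}{1-\gamma/m}=\gamma\,\frac{m-1}{m-\gamma}.$$
The total value is therefore $N\gamma^{N-1}H\prod_{m=2}^N\frac{m-1}{m-\gamma}$, which gives (2).

Log-convexity of $\Gamma$ gives $\Gamma(N+1-\gamma)\le\Gamma(N)^\gamma\,\Gamma(N+1)^{1-\gamma}=N^{-\gamma}\Gamma(N+1)$. Since $\Gamma>0.885$ on $[1,2]$,
$$\prod_{m=2}^N\frac m{m-\gamma}=\frac{\Gamma(2-\gamma)\,\Gamma(N+1)}{\Gamma(N+1-\gamma)}\ge\Gamma(2-\gamma)N^\gamma>0.88N^\gamma .$$

**Two actions.** Replace each state $T$ of size $m\ge2$ by a corridor of $K$ positions, labeled cyclically by the elements of $T$ and entered at position $1$. All new states pay $0$. There are two actions.

- *Skip* moves to the next position, or from the last position to an absorbing sink.
- *Remove*, played at position $j$ with label $a$, leaves the state unchanged in task $a$. In every other task, it leads along a forced path to $T\setminus\{a\}$ in a total of $K-j+1$ steps.

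Every crossing takes $K$ steps, apart from stalls. A deterministic policy selects at most one label in each corridor, at the first position where it plays *remove*. As before, $V^{\rm det}=\gamma^{K(N-1)}H$.

Now play *remove* with probability $\epsilon$ everywhere, and factor $\gamma^K$ out of each crossing. Consider task $i\in T$. A position with label other than $i$ is skipped with weight $1-\epsilon$ and exited with weight $\epsilon$. A position with label $i$ is skipped with weight $(1-\epsilon)/(1-\gamma\epsilon)$. Thus a period of $m$ positions is exited with weight $(m-1)\epsilon+O(\epsilon^2)$, and is skipped with weight
$$\frac{(1-\epsilon)^m}{1-\gamma\epsilon}=1-(m-\gamma)\epsilon+O(\epsilon^2).$$
Sum the geometric series over periods, let $K\to\infty$, and then let $\epsilon\to0$. The normalized crossing weight tends to $(m-1)/(m-\gamma)$, so the ratio tends to (2).

**Few states.** Fix $k\ge2$ and one such two-action problem, with $k$ tasks and ratio at least $0.88k^\gamma$. Put $L$ copies in series, identifying the singletons of each copy with the initial state of the next. Pay reward only at the final singletons. The $N=k^L$ tasks are indexed by $(i_1,\dots,i_L)\in[k]^L$, and this task uses the dynamics of task $i_l$ in copy $l$.

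A deterministic policy still brings at most one task to the end. Weights multiply across copies, so the ratio is at least $(0.88k^\gamma)^L\ge N^{\gamma-0.13/\ln k}$. The number of states is $O_{k,\gamma}(\log N)$.

### A.2 Signaling the Task

Fix $N\ge2$ and $\xi\in(0,1)$, and let $\kappa=\gamma(1-\xi)/(1-\gamma\xi)$. The states are the binary words of length at most $NL$, an absorbing goal and an absorbing sink. The goal pays $1$ per step, and all other states pay $0$. The initial state is the empty word. The $NL$ positions of a word are divided into $N$ blocks of length $L$.

At an incomplete word, action $a\in\{0,1\}$ attempts to append $a$. Task $i$ has the following dynamics.

- If $a=1$ and the next position is in block $i$, the attempt succeeds with probability $1-\xi$. Otherwise the state is unchanged.
- Any other attempt succeeds with probability $\kappa/\gamma\in[1-\xi,1]$. Otherwise the agent moves to the sink.
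- A complete word leads to the goal if block $i$ has strictly fewer ones than every other block, and to the sink if not.

These tasks are $\xi$-noisy. A deterministic policy specifies one complete word, and each of its letters is appended with weight $\kappa$ in every task. At most one task reaches the goal from that word, so $V^{\rm det}=\kappa^{NL}\gamma H$.

Now let $\pi$ be uniform, and consider task $i$. Outside block $i$, each letter has weight $\kappa/2$. Inside it, the letters $0$ and $1$ have weights
$$\frac{\kappa}{2-\gamma\xi}\qquad\text{and}\qquad\frac{\kappa(1-\gamma\xi)}{2-\gamma\xi},$$
which also sum to $\kappa$. Hence
$$V_i^\pi=\kappa^{NL}\gamma H\cdot\Pr(\text{block $i$ has strictly the fewest ones}),$$
where the letters are independent, with mean $(1-\gamma\xi)/(2-\gamma\xi)<1/2$ in block $i$ and mean $1/2$ elsewhere. By the law of large numbers, this probability tends to $1$ as $L\to\infty$. Therefore $V(\pi)/V^{\rm det}\to N$.

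## B Proofs

We drop the task index when only one MDP is involved.

### B.1 Proof of Theorem 1

**Lemma B.1.** *In a finite noiseless MDP with nonnegative rewards, every policy satisfies $V^\pi\le(V^*)^\gamma(U^\pi)^{\delta}$.*

*Proof.* One policy is optimal from all initial states simultaneously. By Hölder's inequality, it thus suffices to treat a fixed initial state $s_0$. The case $V^*=0$ is trivial, so we rescale the rewards to make $V^*=1$.

A *path* is a sequence $\eta=(s_0,a_0,\dots,a_{m-1},s_m)$, with $m\ge0$, that follows the dynamics and has $s_0,\dots,s_{m-1}$ distinct. It is *closed* if $s_m$ equals an earlier state, and *open* otherwise. An open path has an extension $\eta a$ for each action $a$. There are finitely many paths. Define
$$R(\eta)=\sum_{k<m}\gamma^k\mathcal R(s_k,a_k),\qquad F(\eta)=R(\eta)+\gamma^mV^\pi(s_m),$$
where $V^\pi(s)$ is the value of $\pi$ from $s$.

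Consider the deterministic policy that plays $a_k$ at $s_k$ for $k<m$, with its other actions drawn independently from $\pi$. Let $u(\eta)\in[0,1]$ be its expected value from $s_0$. At the trivial path, $F=V^\pi$ and $u=U^\pi$. For open $\eta$,
$$F(\eta)=\sum_a\pi(a|s_m)F(\eta a),\qquad u(\eta)=\sum_a\pi(a|s_m)u(\eta a).\tag{5}$$

Suppose $\eta$ is closed, with $s_m=s_j$ and $j<m$. Let $\eta'$ be its prefix of length $j$, and put $\ell=m-j\ge1$. The deterministic policy repeats the cycle forever, so $(1-\gamma^\ell)u(\eta)=R(\eta)-\gamma^\ell R(\eta')$. It follows that
$$F(\eta)=(1-\gamma^\ell)u(\eta)+\gamma^\ell F(\eta').\tag{6}$$

We construct a supersolution of (5) and (6), using a function of Azéma–Yor type. Fix $\epsilon\in(0,1]$. Let $M(\eta)\le1$ be the maximum of $\epsilon$ and the values of $u$ on all prefixes of $\eta$, including $\eta$ itself. Set
$$b(u,M)=\gamma M^{\delta}+\delta uM^{-\gamma},\qquad B(\eta)=b\big(u(\eta),M(\eta)\big).$$
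Since $u(\eta)\le M(\eta)$, we have $B(\eta)\le M(\eta)^\delta$.

*Open paths.* We have $\partial_Mb=\gamma\delta M^{-\gamma-1}(M-u)$. Hence $b(u,\max\{M,u\})\le b(u,M)$ for all $u\ge0$ and $M>0$. As $b$ is affine in $u$, (5) gives
$$\sum_a\pi(a|s_m)B(\eta a)\le\sum_a\pi(a|s_m)\,b\big(u(\eta a),M(\eta)\big)=B(\eta).\tag{7}$$

*Closed paths.* Write $u=u(\eta)$ and $M=M(\eta)$. We have $B(\eta')\le M^\delta$, $u\le M\le M^\delta$, $\gamma^\ell\le\gamma$ and $M^{-\gamma}\ge1$. Therefore
$$(1-\gamma^\ell)u+\gamma^\ell B(\eta')\le(1-\gamma^\ell)u+\gamma^\ell M^\delta\le\delta u+\gamma M^\delta\le B(\eta).\tag{8}$$

Suppose that $\Delta=F-B$ has a positive maximum, and let $\eta$ be a longest maximizer. If $\eta$ is open, then (5) and (7) show that some extension is also a maximizer, a contradiction. If $\eta$ is closed, then (6) and (8) give $\Delta(\eta)\le\gamma^\ell\Delta(\eta')<\Delta(\eta)$, again a contradiction.

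Thus $F\le B$. At the trivial path this yields $V^\pi\le\max\{\epsilon,U^\pi\}^\delta$. Let $\epsilon\to0$. ∎

We now prove the theorem. Put $S=\sum_iV_i^*$ and $U=\sum_iU_i^\pi$. By Lemma B.1 and Hölder's inequality,
$$V(\pi)\le S^\gamma U^{1-\gamma}\le N^\gamma\max\{S/N,\ U\}.\tag{9}$$
We have $\max_iV(\sigma_i)\ge S/N$ and $\mathbb E\,V(\tau)=U$. Both terms in the maximum are therefore at most $V^{\rm det}$, which proves $\Lambda_0\le N^\gamma$. The lower bounds are in Appendix A.1.

For the algorithm, (9) gives the claim immediately if $U\le S/N$. Otherwise, since $V(\tau)\le S$,
$$U\le(1-\epsilon)U+S\cdot\Pr\big(V(\tau)>(1-\epsilon)U\big).$$
Each sample thus exceeds $(1-\epsilon)U$ with probability at least $\epsilon/N$. All $K$ samples fail with probability at most $e^{-K\epsilon/N}\le\beta$. Now apply (9). ∎

### B.2 Proof of Theorem 2

The upper bound is (1). The case $N=1$ is trivial, and Appendix A.2 gives the matching lower bound for $N\ge2$. ∎

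### B.3 Proof of Theorem 3

The function $c\ln c-(c-1)\ln(c-1)$ increases from $0$ to $\infty$ on $(1,\infty)$, so (4) has a unique solution. Put $p=1-1/c$. Then (4) says that $c=p^{c-1}H$, and hence $c-1=p^cH$. Since $p^c\le1/e\le p^{c-1}<1$,
$$H/e\le c\le\min\{H,\ 1+H/e\}.$$
The concave function $x^p-x$ on $[0,\infty)$ is maximized at $x_*=p^c$, where it equals $p^{c-1}/c=\delta$. Thus
$$x^p\le\delta+x\quad(x\ge0),\qquad\delta+x_*=p^{c-1},\qquad\frac{x_*}{\delta+x_*}=p.\tag{10}$$
In particular, $x_*<\gamma$.

#### Lower bound

Fix one MDP with initial distribution $\rho$. Let $P^\pi$ be the state transition matrix of $\pi$. For $f:\mathcal S\times\mathcal A\to[0,1]$, write $f^\pi(s)=\sum_a\pi(a|s)f(s,a)$ and define
$$W^\pi(f)=\sum_{m\ge0}\ \sum_{s_0,\dots,s_m\text{ distinct}}\gamma^m\rho(s_0)\Big(\prod_{k<m}P^\pi(s_k,s_{k+1})\Big)f^\pi(s_m).$$
Without the distinctness condition, this sum is the value of $\pi$ for the reward $f$. That value is therefore an upper bound on $W^\pi(f)$. Each term uses the action at any given state at most once, so independence gives
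$$\mathbb E_{\tau\sim\pi}W^\tau(f)=W^\pi(f).\tag{11}$$

**Lemma B.2.** *In every finite MDP with rewards in $[0,1]$, we have $U^\pi\ge(\delta V^\pi)^c$.*

*Proof.* By (11), $U^\pi\ge W^\pi(\mathcal R)$. We first bound $W^\pi(\mathbf 1_E)$ for a set of states $E$.

Let $D$ be a set of states disjoint from $E$. Run the chain $P=P^\pi$ from $s$. Stop it as soon as it is in $E\cup D$, and otherwise kill it with probability $\delta$ before each move. Define:

- $h_D(s)$, the probability of stopping in $E$;
- $w_D(s)$, the probability of stopping in $E$ without having repeated a state;
- $g_D(s)$, the probability of being killed or stopping in $E$.

We prove by downward induction on $D$ that
$$h_D(s)\le w_D(s)^{1/c}\,g_D(s)^{p}\qquad\text{for all }s.\tag{12}$$
All three functions equal $1$ on $E$ and $0$ on $D$. This also settles the base case $D=\mathcal S\setminus E$.

Let $s\notin E\cup D$ and $D'=D\cup\{s\}$, and put
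$$\alpha=\gamma\sum_{s'}P(s,s')h_{D'}(s'),\qquad x=\gamma\sum_{s'}P(s,s')g_{D'}(s').$$
We also have $w_D(s)=\gamma\sum_{s'}P(s,s')w_{D'}(s')$. The induction hypothesis, Hölder's inequality and (10) give
$$\alpha\le w_D(s)^{1/c}x^p\le w_D(s)^{1/c}(\delta+x).$$

Split the run from $s$ at its returns to $s$, and let $G$ be the expected number of visits to $s$. Each piece stops in $E$ with probability $\alpha$. It is killed or stops in $E$ with probability $\delta+x$. Hence $h_D(s)=G\alpha$ and $g_D(s)=G(\delta+x)$, so
$$h_D(s)\le w_D(s)^{1/c}g_D(s).$$
Since $g_D(s)\le1$, this proves (12).

Now take $D=\emptyset$. Let $d(E)=\delta\sum_t\gamma^t\Pr(s_t\in E)$ be the discounted visitation distribution of $\pi$. If $t_E$ is the hitting time of $E$, then $d(E)\le\mathbb E[\gamma^{t_E}]=\mathbb E_\rho h_\emptyset$. By (12) and Jensen's inequality,
$$d(E)^c\le\mathbb E_\rho w_\emptyset\le W^\pi(\mathbf 1_E).$$
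Finally, let $E_z=\{s:\mathcal R^\pi(s)>z\}$. Linearity and Jensen's inequality give
$$W^\pi(\mathcal R)=\int_0^1W^\pi(\mathbf 1_{E_z})\,dz\ge\Big(\int_0^1d(E_z)\,dz\Big)^c=(\delta V^\pi)^c.\qquad∎$$

**Lemma B.3.** *In every finite MDP with rewards in $[0,1]$, and for every integer $n\ge1$,*
$$U^\pi\ge\sum_{t<n}\gamma^t-2^n(H-V^\pi).$$

*Proof.* Let $f=1-\mathcal R$, and fix a deterministic policy $\sigma$. Cut a trajectory $(s_0,\dots,s_t)$ at its last visit to $s_0$, then at the last visit to the state that follows, and so on. This writes it as a path through distinct states $u_0,\dots,u_m=s_t$, with a closed walk of length $n_k\ge0$ inserted at each $u_k$.

The lengths sum to $t-m$, so there are $\binom tm\le2^t$ choices for them. The closed walks of a given length at a given state have total probability at most $1$. Since $\gamma^t\le\gamma^m$, we obtain
$$\gamma^t\,\mathbb E^\sigma f(s_t,a_t)\le2^tW^\sigma(f).$$
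Average over $\sigma\sim\pi$, using (11) and $W^\pi(f)\le H-V^\pi$. The contribution of time $t$ to $U^\pi$ is then at least $\gamma^t-2^t(H-V^\pi)$. Sum over $t<n$ and discard the later rewards. ∎

Suppose that $V(\pi)/N\ge vH$. Write $\bar U=\frac1N\sum_iU_i^\pi\le V^{\rm det}/N$ and $\lambda=\ln\frac1{1-v^c}$. Lemma B.2 and Jensen's inequality give $\bar U\ge v^c=1-e^{-\lambda}$. If $\lambda\le4$, this is at least $\lambda/5\ge\Psi/7$ by concavity.

If $4<\lambda<\infty$, then $v^c>0.98$, and
$$H(1-v)\le ec\ln\frac1v\le e\,\frac{1-v^c}{v^c}\le3e^{-\lambda}.$$
Take $n=\lceil\lambda/2\rceil$. Then $2^nH(1-v)\le6\cdot2^{\lambda/2}e^{-\lambda}<1/2$. Averaging Lemma B.3 over the tasks gives
$$\bar U\ge\frac12\sum_{t<n}\gamma^t\ge\frac H2\big(1-e^{-n/H}\big)\ge\frac{1-1/e}{2}\min\{H,n\}\ge\frac\Psi7 .$$
If $v=1$, letting $n\to\infty$ in Lemma B.3 gives $\bar U=H$.

#### Upper bound

The next lemma turns a single MDP on which rounding does badly into a multi-task problem on which every deterministic policy does badly.

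**Lemma B.4.** *Consider a finite MDP whose reward depends only on the state, and a policy $\pi$ with rational probabilities. There is a multi-task problem, with tasks that differ only in their dynamics, such that $V^{\rm rand}/N\ge V^\pi$ and $V^{\rm det}/N=U^\pi$.*

*Proof.* Let $k$ be a common denominator of the probabilities. At each state $s$, assign $k\pi(a|s)$ of the labels in $\mathbb Z_k$ to action $a$. The new action set is $\mathbb Z_k$. For each $z\in\mathbb Z_k^{\mathcal S}$, create a task in which playing $b$ at $s$ executes the action labeled $b+z(s)$.

The uniform policy has value $V^\pi$ in every task. For a fixed deterministic policy and a uniformly random task, the executed policy has the law of $\tau\sim\pi$. Its average value is therefore $U^\pi$. ∎

**Lemma B.5.** *For every integer $L\ge0$, there are an MDP and a policy as in Lemma B.4 with*
$$V^\pi\ge H-12\cdot2^{-L}\qquad\text{and}\qquad U^\pi\le9L+10.$$

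*Proof.* Choose $K\ge1$ with $\gamma^KH\le1$. The states are the integer pairs $(n,j)$ with $0\le n\le K$ and $|j-L|\le n$. The initial state is $(0,L)$, and the states with $n=K$ are absorbing. The reward is $1$ if $j>0$ or $n=K$, and $0$ otherwise.

Action *up* moves to $(n+1,j+1)$. Action *down* moves to $(n+1,j-1)$ with probability $1/4$, and otherwise leaves the state unchanged. The policy $\pi$ plays *up* with probability $1/3$.

We use the standard visit counts of a walk on $\mathbb Z$ with step probabilities $2/3$ and $1/3$. The expected number of visits is $3$ at the starting point and at each point in the direction of the drift. It is $3\cdot2^{-r}$ at distance $r$ against the drift.

Under $\pi$, each move goes up with probability $2/3$, and the mean time spent in a nonabsorbing state is $2$. Hence
$$H-V^\pi\le2\sum_{j\le0}3\cdot2^{-(L-j)}=12\cdot2^{-L}.$$

Under $\tau\sim\pi$, the action at each newly entered state is independent of the past. Each move therefore goes *down* with probability $2/3$, and the mean time spent in a nonabsorbing state is $\frac13\cdot1+\frac23\cdot4=3$. The expected number of such states visited with $j>0$ is at most $3L+3$. Hence $U^\pi\le3(3L+3)+\gamma^KH\le9L+10$. ∎

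Taking $L=0$ gives the example announced in Section 4.2. The bound $\Phi_\gamma(v)\le H$ is trivial, so it remains to prove $\Phi_\gamma(v)\le300\lambda$ for $v<1$.

*Case $v^c\ge1/2$.* Here $\lambda\ge\ln2$, and Bernoulli's inequality gives
$$H(1-v)\ge c(1-v)\ge1-v^c=e^{-\lambda}.$$
Take $L=\lceil\log_2(12e^\lambda)\rceil$ in Lemma B.5. Then $V^\pi\ge vH$ and $U^\pi\le9L+10\le90\lambda$. Apply Lemma B.4.

*Case $v^c<1/2$.* Let $v_0=2^{-1/c}>v$. For $v_0$, the previous case uses $L=5$ and gives an MDP with $V^\pi\ge v_0H$ and $U^\pi\le55$. Choose $m\ge0$ with
$$p^{m+1}v_0\le v<p^mv_0 .$$
Put a chain of $m$ zero-reward states in front of this MDP. At each of them, one action advances and the other stays, and $\pi$ advances with a rational probability $q$. Let $x=\gamma q$. Each chain state multiplies $V^\pi$ by $y=x/(\delta+x)$ and multiplies $U^\pi$ by $x$.

By (10), $y\to p$ as $q\to x_*/\gamma$. For $q$ close enough to this limit, $\theta=v/(y^mv_0)$ is less than $1$. Start at the head of the chain with probability $\theta$, and in a zero-reward sink otherwise. Then
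$$V^\pi\ge vH,\qquad U^\pi\le55\,\theta x^m=55\,\frac v{v_0}\,(\delta+x)^m .$$
Apply Lemma B.4 and let $q\to x_*/\gamma$. Using (10) and $p^{c-1}\ge1/e$, we obtain
$$\Phi_\gamma(v)\le55\,\frac v{v_0}\,p^{m(c-1)}\le55e\,\frac v{v_0}\,p^{(m+1)(c-1)}\le55e\Big(\frac v{v_0}\Big)^c=110e\,v^c\le300\lambda .\qquad∎$$
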